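\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Passage for Every Tetrahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex body is Rupert if a larger similar copy of it can slide through a straight tunnel cut in it. Its Nieuwland constant is the supremum of the possible enlargement factors. Gosain and Grimmer showed that this constant is at least $\sqrt6/(1+\sqrt2)$ for the regular tetrahedron. We prove the same bound for every tetrahedron, with strict inequality whenever the tetrahedron is not regular. In particular, all tetrahedra are Rupert. The tunnel can always be cut perpendicularly through a single face, and for such tunnels the bound is best possible. The proof is constructive and uses no computer search.
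\end{abstract}

\section{Introduction.}
A tunnel can be bored through a cube that is wide enough for an equal cube to travel through. Wallis proved this in the 17th century in answer to Prince Rupert. Nieuwland later found a tunnel admitting any enlargement by a factor below $\frac{3\sqrt2}{4}$, and this factor is optimal~\cite{BGHJ}. The corresponding factor for a convex body $P$ is its \emph{Nieuwland constant} $\mu_P$, and $P$ is \emph{Rupert} when $\mu_P>1$.

All five Platonic solids are Rupert, by work of Scriba~\cite{Scriba} and of Jerrard, Wetzel, and Yuan~\cite{JWY}. The latter authors conjectured the same for every convex polyhedron. Steininger and Yurkevich~\cite{SY} disproved this in 2025 with a polyhedron on 90 vertices. Zeng~\cite{Zeng} then asked for the simplest counterexample and proposed a candidate with eight vertices. Many exact constants are now known as well. Xiang and Yao~\cite{XY} found them for cubes and cross-polytopes of every dimension. They also report that Hervay has determined, with proofs in Lean, the constants of 175 polyhedra, including all the Platonic solids.

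For the regular tetrahedron, high-precision optimization led Gosain and Grimmer to the following bound, which they conjectured to be exact.
\begin{theorem}[Gosain and Grimmer~\cite{GG}]\label{thm:GG}
The regular tetrahedron has Nieuwland constant at least $\frac{\sqrt6}{1+\sqrt2}=1.01461\ldots$
\end{theorem}
This number had appeared earlier in a problem about holes in walls.
\begin{theorem}[B\'ar\'any, Maehara, and Tokushige~\cite{BMT}]\label{thm:BMT}
The smallest equilateral triangle containing an orthogonal projection of a regular tetrahedron of edge $1$ has side $\frac{1+\sqrt2}{\sqrt6}$.
\end{theorem}
Less is known without regularity. Tonpho and Wichiramala~\cite{TW} proved that certain particular simplices are Rupert, and Scott~\cite{Scott} gave sufficient conditions for a polyhedron to have a passage using only a small rotation. We know of no earlier result covering all tetrahedra, with or without a uniform constant.

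\subsection{Our Contributions.}
We remove the regularity assumption from Theorem~\ref{thm:GG} with no loss in the constant. Theorem~\ref{thm:main} shows that
\[
\mu_T\ \ge\ \frac{\sqrt6}{1+\sqrt2}\qquad\text{for every tetrahedron }T,
\]
and that the inequality is strict unless $T$ is regular. It also says where to cut: take a longest edge, and bore perpendicularly through the larger of the two faces containing it. By Theorem~\ref{thm:BMT}, no better constant holds for passages of this kind. Since the bound is uniform, it also gives an affinely invariant sufficient condition for Rupert's property (Corollary~\ref{cor:affine}). Section~\ref{sec:methods} builds the passages, and Section~\ref{sec:results} shows that every tetrahedron admits one.

\section{Preliminaries and Methodology.}\label{sec:methods}
A \emph{shadow} of $P$ is an orthogonal projection of $P$ onto a plane. We use the standard description of $\mu_P$ as the supremum of those $\mu$ for which a shadow of $\mu P$ is congruent to a subset of a shadow of $P$; see~\cite{JWY,GG}. Congruences may reverse orientation, because turning $P$ over mirrors its shadow.

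Fix the angle $\varphi=9.7356\ldots^\circ$ with
\[
c:=\cos\varphi=\frac{1+\sqrt2}{\sqrt6}=0.98559\ldots,\qquad
\sin\varphi=\frac{\sqrt2-1}{\sqrt6}=0.16910\ldots,\qquad
s:=\tan\varphi=0.17157\ldots,
\]
and put $t_0=45^\circ-\varphi$. Then $\cos10^\circ<c$, and
\[
\sin2\varphi=\tfrac13,\qquad \sin t_0=\tfrac1{\sqrt3},\qquad \cos t_0=\sqrt{2/3}=c-\sin\varphi,\qquad c^{-2}=1+s^2=6s .
\]

Let $T=ABCD$ be a tetrahedron, scaled so that a longest edge $AB$ has length $1$. Let $h\ge k>0$ be the distances of $C$ and $D$, respectively, from the line $AB$, and let $\rho=k/h$. Write $F$ for the face $ABC$, and use $A,B,C$ also for its angles. Our object of study is
\[
\sigma=\min\{\lambda \mid \text{some shadow of $T$ lies in a congruent copy of }\lambda F\}.
\]
The shadow of $T$ on the plane of $F$ contains $F$, so $\mu_T\ge1/\sigma$.

The altitude from $C$ meets $AB$ at distances $p$ from $A$ and $q$ from $B$, where $p,q>0$ and $p+q=1$. Unless stated otherwise, we label the vertices so that $p\le q$, and we set $r=p/q$. Then $B\le A\le C$ and $q^2+h^2\le1$, whence
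\begin{equation}\label{eq:face}
B\le60^\circ,\qquad A\le90^\circ-B/2,\qquad h\le\sqrt3/2,\qquad h^2/q^2\le r(r+2)\le 3 .
\end{equation}

The shadow of $T$ along $AB$ is a triangle $S=OC'D'$ with $|OC'|=h$ and $|OD'|=k$. Let $\alpha,\theta,\theta'$ be its angles at $O,C',D'$, so that $\alpha$ is the dihedral angle of $T$ at $AB$. Let $b=|C'D'|$, and let $d$ be the signed component of $D-C$ in the direction from $A$ to $B$. From $k\le h$ and $|CD|\le1$ we get
\begin{equation}\label{eq:section}
\theta\le90^\circ-\alpha/2,\qquad b\le2h\cos\theta,\qquad b^2+d^2\le1 .
\end{equation}

\paragraph{Passages Along the Longest Edge.}
A finite set of points $(u,z)$ with $z\ge0$ lies in a translate of $\lambda\operatorname{conv}\{(-p,0),(q,0),(0,h)\}$, which is a copy of $\lambda F$, for
\begin{equation}\label{eq:size}
\lambda=\max(u+qz/h)+\max(-u+pz/h).
\end{equation}
Indeed, the two maxima locate the slanted sides, and these cut a segment of length $\lambda$ from the line $z=0$.

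As in Post's treatment of one triangle inside another~\cite{Post}, we first lay a side of $S$ on the base. Apply \eqref{eq:size} to the points $(-h\cos\theta,0)$, $(b-h\cos\theta,0)$, $(0,h\sin\theta)$. Since $p\le q$ and $b-h\cos\theta\le h\cos\theta$, this gives
\begin{equation}\label{eq:one}
\sigma\le\max\{b,\ \sin\theta,\ h\cos\theta+q\sin\theta\}.
\end{equation}
Alternatively, enlarge $S$ by extending $OD'$ to length $h$, and apply \eqref{eq:size} to $(h\cos\alpha,0)$, $(h\cos\alpha-h,0)$, $(0,h\sin\alpha)$. This gives
\begin{equation}\label{eq:two}
\sigma\le\max\{h,\ \sin\alpha,\ h\cos\alpha+p\sin\alpha,\ h(1-\cos\alpha)+q\sin\alpha\}.
\end{equation}

\begin{lemma}\label{lem:edge}
If $A\ge80^\circ$, then $\sigma\le\cos10^\circ$. In all cases, $\sigma\le\max\{\cos10^\circ,\,b,\,\sin\alpha\}$.
\end{lemma}
\begin{proof}
Suppose $A\ge80^\circ$. Then $B\le20^\circ$ and $h\le|AC|\le\sin20^\circ/\sin80^\circ<0.35$. If $\theta\le60^\circ$, use \eqref{eq:one}: here $b<0.7$, and the last term is $|BC|\sin(B+\theta)\le\sin80^\circ$. Otherwise $\alpha<60^\circ$ and we use \eqref{eq:two}. Its third term is at most $|AC|$, and its fourth is at most $h/2+q\sqrt3/2=|BC|\sin(B+60^\circ)\le\sin80^\circ$.

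Now suppose $A<80^\circ$. If $\alpha\le20^\circ$, the third term of \eqref{eq:two} is at most $\cos(30^\circ-\alpha)\le\cos10^\circ$, and the other terms are at most $\sqrt3/2$.

If $20^\circ<\alpha\le C$, write $\alpha=\alpha_1+\alpha_2$ with $10^\circ\le\alpha_1\le90^\circ-A$ and $10^\circ\le\alpha_2\le90^\circ-B$. Place $O$ at the vertex $C$, with the two sides of $S$ at angles $\alpha_1$ and $\alpha_2$ on either side of the altitude. Then $S$ lies in the angle of $F$ at $C$ and reaches depth at most $h\cos10^\circ$ along the altitude. So $\sigma\le\cos10^\circ$.

Finally, let $\alpha>C$. If $\theta\le B$ and $\theta'\le A$, then $S$ lies in a copy of $bF$ erected on $C'D'$. Otherwise two angles of $S$, one of them $\alpha$, respectively exceed two angles of $F$. Let $Z\in\{C',D'\}$ be the remaining vertex of $S$. Consider the triangle with apex $Z$, with base on the line through the opposite side of $S$, and with those two angles of $F$ as base angles. It contains $S$, is similar to $F$, and has height at most $h\sin\alpha$. Every altitude of $F$ is at least $h$, so $\sigma\le\sin\alpha$.
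\end{proof}

\paragraph{A Two-Parameter Family of Passages.}
By Lemma~\ref{lem:edge}, we may assume from now on that $A,B<80^\circ$. Up to congruence, rolling $T$ about $AB$ through an angle $\psi$ places its vertices at
\[
A=(-p,0,0),\quad B=(q,0,0),\quad C=(0,-h\sin\psi,h\cos\psi),\quad D=(d,k\sin\chi,k\cos\chi),
\]
where $\chi=\alpha-\psi$. For a second angle $t$, we take the shadow
\[
(x,y,z)\mapsto(u,z)=(x\cos t+y\sin t,\ z).
\]
For the regular tetrahedron, this family contains the passage of~\cite{BMT,GG}. The constructions below adapt that passage to other shapes.

For $0<\beta<80^\circ$, define
\[
g_\beta(t)=\cos t+\sin\varphi\tan\beta\sin t=\frac{c\,\cos(t-\omega)}{\cos\gamma},
\]
where $\omega=\arctan(\sin\varphi\tan\beta)$ and $\gamma=\arctan(s\sec\beta)$. We have $g_\beta(0)>c>g_\beta(90^\circ)$. Hence, for $0\le t\le90^\circ$,
\[
g_\beta(t)<c\quad\Longleftrightarrow\quad t>\Omega(\beta):=\omega+\gamma ,
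\]
and $g_\beta(t)=c$ only at $t=\Omega(\beta)$. The function $\Omega$ is increasing, with $\Omega(60^\circ)=t_0<35.3^\circ$ and
\[
\Omega(50^\circ)<26.4^\circ,\quad \Omega(65^\circ)<42.1^\circ,\quad \Omega(70.5^\circ)<52.8^\circ,\quad \Omega(75.5^\circ)<67.7^\circ .
\]
Treating $B\le50^\circ$ and $B\ge50^\circ$ separately and using \eqref{eq:face}, we obtain
\begin{equation}\label{eq:omega}
\Omega(A)+\Omega(B)<80^\circ\ \text{ if }B\ge39^\circ,\qquad
\Omega(A)+\Omega(B)<95^\circ\ \text{ if }B\ge29^\circ .
\end{equation}

The next two lemmas do not assume $p\le q$. Each therefore has a \emph{mirrored} form, in which $A,p,d$ are exchanged with $B,q,-d$. The first sends $A$ and $B$ to two corners of the hole.

\begin{lemma}\label{lem:base}
Suppose that $\alpha\ge90^\circ-\varphi$ and
\begin{equation}\label{eq:base}
0\le d<q-\rho\,(q\cos\alpha+s|BC|\sin\alpha).
\end{equation}
Suppose also that either (i) $\Omega(A)+\Omega(B)<\alpha$, or (ii) $B\le60^\circ$ and $d\ge sh$. Then $\sigma<c$.
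\end{lemma}
\begin{proof}
Take $t=-\varphi$. Then $A$ and $B$ project to the base corners of the triangle
\[
z\ge0,\qquad -p(c-z/h)\le u\le q(c-z/h),
\]
which is a copy of $cF$. It suffices to find $\psi$ with $\psi,\chi\in[0,90^\circ]$ for which the shadows of $C$ and $D$ satisfy both bounds on $u$ strictly. For then, after a slight increase of $|t|$, the shadow lies in a copy of $(\cos t)F$.

The bounds are strict for $C$ whenever $\Omega(B)<\psi\le90^\circ$. For $D$ they read
\begin{equation}\label{eq:D}
cd+p\bigl(c-\rho\,g_A(\chi)\bigr)>0,\qquad cd<q\bigl(c-\rho\,g_B(-\chi)\bigr).
\end{equation}
If $\alpha-\Omega(B)>90^\circ$, take $\chi=90^\circ$. Then \eqref{eq:D} holds because $g_A(90^\circ)<c$, $g_B(-90^\circ)<0$, and $0\le d<q$, the last inequality coming from $|AD|\le1$.

Otherwise, start with $\psi=\Omega(B)$, so that $\chi\le90^\circ$. Under (i) we have $\chi>\Omega(A)$, which gives the first inequality in \eqref{eq:D}. Under (ii) we have $\chi\ge45^\circ$, and the left side of that inequality is
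\[
(cd-k\sin\varphi\sin\chi)+p(c-\rho\cos\chi)>0 .
\]
With $\omega,\gamma$ taken for $\beta=B$, we have $\chi+\omega=\alpha-\gamma$, and so $g_B(-\chi)=c(\cos\alpha+s\sec B\sin\alpha)$. Since $q\sec B=|BC|$, the second inequality in \eqref{eq:D} is exactly the upper bound in \eqref{eq:base}. A slight increase of $\psi$ preserves \eqref{eq:D} and makes the bounds strict for $C$.
\end{proof}

The second lemma sends $C$ to the remaining corner. Write $D-C=(d,m,-n)$, where
\[
m=b\sin(\theta+\psi)=h\sin\psi+k\sin\chi,\qquad n=b\cos(\theta+\psi)=h\cos\psi-k\cos\chi,
\]
and put $U(t)=d\cos t+m\sin t$. Given $\psi=\pm\varphi$, call $t$ \emph{admissible} if both numbers
\[
-p\cos t+h\sin\psi\sin t,\qquad q\cos t+h\sin\psi\sin t
\]
lie in the open interval $(-cp,cq)$.

\begin{lemma}\label{lem:apex}
Suppose that either $\psi=\varphi$ and $\alpha\le90^\circ+\varphi$, or $\psi=-\varphi$ and $\alpha<90^\circ-\varphi$, and that $n>0$. Let $J$ be a nonempty open interval of admissible angles. If $U<qn/h$ at one endpoint of $J$ and $U>-pn/h$ at the other, then $\sigma<c$.
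\end{lemma}
\begin{proof}
By continuity, some $t\in J$ has $-pn/h<U(t)<qn/h$. Translate the triangle $\operatorname{conv}\{(-p,0),(q,0),(0,h)\}$ so that its apex is the shadow of $C$. For this $t$, the shadows of $A$, $B$, and $D$ lie in the interior of the angle at the apex. After a slight increase of $|\psi|$ this remains true, and $\cos\chi\ge0$ still holds. The shadow of $T$ then lies in the part of the angle where $z\ge0$, which is a copy of $(\cos\psi)F$.
\end{proof}

\section{New Passages for All Tetrahedra.}\label{sec:results}
\begin{theorem}\label{thm:main}
Let $T$ be any tetrahedron, and let $F$ have the largest area among the two faces containing a given longest edge. Then some shadow of $T$ lies in a congruent copy of $\frac{1+\sqrt2}{\sqrt6}F$. A smaller factor is possible if and only if $T$ is not regular. Consequently, $T$ is Rupert and
\[
\mu_T\ge\frac{\sqrt6}{1+\sqrt2},
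\]
with strict inequality whenever $T$ is not regular.
\end{theorem}

Theorem~\ref{thm:BMT} rules out a smaller factor in the regular case. So we must show that $\sigma\le c$, strictly unless $T$ is regular. Lemma~\ref{lem:edge} gives $\sigma<c$ when $A\ge80^\circ$, and also when $b<c$ and $\sin\alpha<c$. The next three subsections treat the remaining cases, listed in Table~\ref{tab:cases}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Dihedral Angle at $AB$ & Further Condition & Section\\
\hline
$\alpha>90^\circ+\varphi$ & $b\ge c$ & \ref{sec:obtuse}\\
$|\alpha-90^\circ|\le\varphi$ & none & \ref{sec:right}\\
$\alpha<90^\circ-\varphi$ & $b\ge c$ & \ref{sec:acute}\\
\hline
\end{tabular}
\caption{The cases left by Lemma~\ref{lem:edge}. In each of them, $A<80^\circ$.}
\label{tab:cases}
\end{table}

\subsection{Passages for Obtuse Dihedral Angles.}\label{sec:obtuse}
Let $\alpha>90^\circ+\varphi$ and $b\ge c$. Then $\sin B\ge h\ge c/2$, so $B>29^\circ$. By \eqref{eq:omega}, condition (i) of Lemma~\ref{lem:base} holds. Drop the convention $p\le q$ and label $A,B$ so that $d\ge0$. By \eqref{eq:section}, $d\le\sin\varphi$. Moreover,
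\[
q\cos\alpha+s|BC|\sin\alpha\le(|BC|-q)\sin\varphi\le h\sin\varphi,
\]
so \eqref{eq:base} follows once we show $q-d>k\sin\varphi$.

The bound $|AD|\le1$ says that $(1-(q-d))^2+k^2\le1$, so $q-d>k^2/2$. This suffices if $k\ge2\sin\varphi$. If $k<2\sin\varphi$, then $h\ge b-k>0.647$, and $|AC|\le1$ gives $q\ge1-\sqrt{1-h^2}>0.237$. Hence
\[
q-d>0.067>2\sin^2\varphi>k\sin\varphi .
\]
In both cases Lemma~\ref{lem:base} gives $\sigma<c$.

\subsection{Passages for Nearly Right Dihedral Angles.}\label{sec:right}
Let $|\alpha-90^\circ|\le\varphi$, with $p\le q$ again. We first reduce each of the last two lemmas to a simple test. Since $q\cos\alpha+s|BC|\sin\alpha\le q\sin\varphi+s$, condition \eqref{eq:base} holds whenever
\begin{equation}\label{eq:test1}
0\le d\le0.83q-0.172 .
\end{equation}
Likewise, its mirrored form holds whenever $0\le-d\le0.83p-0.172$.

For Lemma~\ref{lem:apex}, take $\psi=\varphi$, so that $90^\circ-2\varphi\le\chi\le90^\circ$. Using \eqref{eq:section},
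\[
n/h\ge c-\tfrac13>0.652,\qquad 0<m\le\sin(45^\circ+\tfrac32\varphi)<0.863 .
\]
For $0<t<180^\circ$ we also have
\[
m\sin t-qn/h=h\sin\varphi\sin t-qc+\rho\,(h\sin t\sin\chi+q\cos\chi).
\]
The last bracket is positive. It decreases in $\chi$ on our range, because $\cot\chi\le1/(2\sqrt2)<q/h$. Taking $\rho=1$ and $\chi=90^\circ-2\varphi$ thus bounds the whole expression by $(\sin\varphi+\frac{2\sqrt2}{3})h\sin t-(c-\frac13)q$. Together, these estimates give
\[
m\sin t-qn/h<M\sin t-0.652q,\qquad\text{where } M=\min\{1.112h,\ 0.863\}.
\]
Since $U(90^\circ)=m>0$, Lemma~\ref{lem:apex} yields $\sigma<c$ provided that all angles strictly between $90^\circ$ and some $t_1\ne90^\circ$ in $(0,180^\circ)$ are admissible, and
\begin{equation}\label{eq:test2}
d\cos t_1+M\sin t_1\le0.652q .
\end{equation}
Every $t\in(t_0,90^\circ)$ is admissible, because $t>\Omega(B)$ gives $\cos t<g_B(t)<c$. An angle $t\in(90^\circ,180^\circ)$ is admissible exactly when
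\begin{equation}\label{eq:adm}
p|\cos t|+h\sin\varphi\sin t<cq\qquad\text{and}\qquad q|\cos t|-h\sin\varphi\sin t<cp .
\end{equation}

\emph{Case 1: $d<0$.} We are done unless \eqref{eq:test2} fails for $t_1=t_0$, in which case $M-\sqrt2|d|>1.129q$. Then $1.112h>1.129q$, so $B>45^\circ$ and condition (i) holds by \eqref{eq:omega}. Also
\[
|d|<\frac{0.863-1.129(1-p)}{\sqrt2}<0.8p-0.188<0.83p-0.172 .
\]
The mirrored form of Lemma~\ref{lem:base} therefore applies.

\emph{Case 2: $0\le d\le0.83q-0.172$.} By \eqref{eq:test1} and \eqref{eq:omega}, Lemma~\ref{lem:base} applies if $B\ge39^\circ$ or $d\ge sh$. Otherwise $h<0.81q$ and $\sqrt2d+M<1.355h<1.129q$, so \eqref{eq:test2} holds for $t_1=t_0$.

\emph{Case 3: $d>0.83q-0.172$ and $r\ge0.83$.} Take $t_1=180^\circ-t_0$, and let $90^\circ<t<t_1$. The first inequality in \eqref{eq:adm} follows from $p\le q$ and $g_B(180^\circ-t)<c$. The second follows from $\cos t_0=c(1-s)<0.83c$. As $q\ge\frac12$, we have $d>0.243$. Thus $M-\sqrt2d<0.52<1.129q$, which gives \eqref{eq:test2}.

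\emph{Case 4: $d>0.83q-0.172$ and $r<0.83$.} The first inequality in \eqref{eq:adm} holds for every $t$, since by Cauchy--Schwarz its left side is at most $q\sqrt{r^2+3\sin^2\varphi}<0.89q$. The left side of the second increases from a negative value to $q$ on $[90^\circ,180^\circ]$. Let $t_1$ be the angle at which it equals $cp$. Then all of $(90^\circ,t_1)$ is admissible. Put $\xi=-\cos t_1$ and $\ell=(h/q)\sin t_1$. The choice of $t_1$ and \eqref{eq:face} give
\[
\xi=cr+\ell\sin\varphi\ge0.985r+0.169\ell,\qquad \ell^2\le r(r+2)(1-\xi^2).
\]
Suppose \eqref{eq:test2} fails. Since $d/q>0.83-0.172(1+r)>0.515$, we get $1.112\ell>0.652+0.515\xi$. Combining this with the lower bound for $\xi$ gives first $\ell>0.636+0.494r$ and then $\xi>0.107+1.068r$. Therefore
\begin{align*}
0&>(0.636+0.494r)^2-r(r+2)\bigl(1-(0.107+1.068r)^2\bigr)\\
&\ge0.404-1.35r-0.29r^2+2.5r^3+1.1r^4\\
&\ge0.375-1.75r+2.06r^2 .
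\end{align*}
The second line rounds each coefficient down, and the third uses $r(r-0.4)^2\ge0$ and $(r^2-0.16)^2\ge0$. But the final quadratic is positive, its discriminant being $3.0625-3.09<0$. This contradiction proves \eqref{eq:test2}.

Thus $\sigma<c$ in all four cases.

\subsection{Passages for Acute Dihedral Angles.}\label{sec:acute}
Let $\alpha<90^\circ-\varphi$ and $b\ge c$. Since $k\le h$, we have $b\le\max\{h,2h\sin(\alpha/2)\}<1.29h$. It follows that
\[
h>0.76,\qquad p\le q<0.65,\qquad r>\tfrac12 .
\]
The regular tetrahedron belongs to this case and has $\theta=45^\circ+\varphi$. We split at that value.

\emph{Case 1: $\theta<45^\circ+\varphi$.} We claim that
\begin{equation}\label{eq:claim}
\sin\Omega(A)\le q/h\qquad\text{and}\qquad\sin\Omega(B)\le p/h .
\end{equation}
By \eqref{eq:face},
\[
g_A\Bigl(\arcsin\frac qh\Bigr)\le\sqrt{1-\frac1{r(r+2)}}+\frac{\sin\varphi}{r},\qquad
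g_B\Bigl(\arcsin\frac ph\Bigr)\le\sqrt{\frac2{r+2}}+r\sin\varphi,
\]
so it suffices to bound both right sides by $c$. For the first, we need $1-\frac1{r(r+2)}\le c^2(1-s/r)^2$. Using $c^{-2}=1+s^2=6s$, this becomes
\[
\frac{s(r^2-1)}{r^2}+\frac{2(r-1)}{r(r+2)}\le0,
\]
which holds because $r\le1$. The second right side is convex in $r$, equals $c$ at $r=1$, and is below $0.98$ at $r=\frac12$. This proves \eqref{eq:claim}.

The pair \eqref{eq:claim} is symmetric in $A$ and $B$, so we may now drop $p\le q$ and assume $d\le0$. Take $\psi=-\varphi$ and $J=(\Omega(A),90^\circ)$. Every $t\in J$ is admissible, because $\cos t<g_A(t)<c$. We have $n>0$ and $m/n=\tan(\theta-\varphi)\in(-s,1)$. Also $s<\cot A=p/h$, since $A<80^\circ$. Therefore
\[
U(90^\circ)=m>-pn/h,\qquad U(\Omega(A))<n\sin\Omega(A)\le qn/h .
\]
Lemma~\ref{lem:apex} gives $\sigma<c$.

\emph{Case 2: $\theta\ge45^\circ+\varphi$.} Here we lay $CD$ along the base of the hole. Put $b_1=h\cos\theta$, $b_2=b-b_1$, and $\zeta=h\sin\theta$. Since $\cos\theta\le1/\sqrt3$, \eqref{eq:face} and \eqref{eq:section} give
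\[
b_2\le b/2\le b_1\le\tfrac12,\qquad \cos\theta\ge b/\sqrt3,\qquad
h^2\ge k^2=\zeta^2+b_2^2\ge2b_1^2+b_2^2\ge\tfrac34b^2 .
\]
All edges have length at most $1$. Hence the feet of the perpendiculars from $C$ and $D$ to $AB$ lie within distance $w=\sqrt{1-3b^2/4}$ of both $A$ and $B$. In particular, $p,q\le w$.

Exchanging $A$ and $B$ if needed, place the vertices at
\[
A=(0,0,\zeta),\qquad B=(1,0,\zeta),\qquad C=(x_C,b_1,0),\qquad D=(x_D,-b_2,0),
\]
where $1-w\le x_C\le x_D\le w$. Take the shadow $(u,z)=(\xi x+\eta y,z)$ with $\eta=c/b$ and $\xi=\sqrt{1-\eta^2}\le\sin\varphi$. Then $0<u_C-u_D\le\eta b$, and \eqref{eq:size} gives
\begin{align}
\sigma&\le\max\{\xi x_C+\eta b_1,\ \xi+q\sin\theta\}+\max\{\eta b_2-\xi x_D,\ p\sin\theta\}\nonumber\\
&\le\max\{\eta b,\ \ \xi+\sin\theta,\ \ w(\xi+\sin\theta)+\eta/2\}.\label{eq:last}
\end{align}
Let $v=1-b^2\in[0,\sin^2\varphi]$. Concavity of the square root gives
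\begin{gather*}
\xi\le\sqrt{\sin^2\varphi-c^2v}\le\sin\varphi-2.87v,\qquad
\sin\theta\le\sqrt{(2+v)/3}\le\sqrt{2/3}+0.21v,\\
w=\tfrac12\sqrt{1+3v}\le\tfrac12(1+1.5v).
\end{gather*}
Since $\sin\varphi+\sqrt{2/3}=c$, we get $\xi+\sin\theta\le c(1-2.6v)$. Together with $\eta\le c(1+v)$, this yields
\[
w(\xi+\sin\theta)+\eta/2\le\tfrac c2\bigl((1+1.5v)(1-2.6v)+1+v\bigr)\le c(1-0.05v).
\]
As $\eta b=c$, we conclude that $\sigma\le c$.

If $v>0$, the last two terms in \eqref{eq:last} are strictly below $c$. Decreasing $\eta$ slightly, while keeping $\xi=\sqrt{1-\eta^2}$, then gives $\sigma<c$. If $v=0$, then $b=1$, $h=k=\sqrt3/2$, and $x_C=x_D=\frac12$. All six edges have length $1$, so $T$ is regular. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Passages for Nearly Tetrahedral Bodies.}
Because the constant does not depend on the shape of $T$, the theorem extends to an affinely invariant class of convex bodies.
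\begin{corollary}\label{cor:affine}
Suppose a convex body $K\subset\mathbb R^3$ contains a tetrahedron $T$ and lies in a translate of $\lambda T$, where $\lambda\ge1$. Then $\mu_K\ge\frac{\sqrt6}{(1+\sqrt2)\lambda}$. If $\lambda<\frac{\sqrt6}{1+\sqrt2}$, every nonsingular affine image of $K$ is Rupert.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, some shadow of $K$ lies in a copy of $\lambda cF$. The shadow of $K$ on the plane of $F$ contains $F$, so $\mu_K\ge1/(\lambda c)$. Nonsingular affine maps preserve the hypothesis, with the same $\lambda$.
\end{proof}

\section{Conclusion.}
Every tetrahedron is Rupert, so an answer to Zeng's question about the simplest non-Rupert polyhedron must have at least five vertices. For passages cut perpendicularly through a single face, the regular tetrahedron is the unique worst case. The same conclusion for unrestricted passages follows from Theorem~\ref{thm:main} together with the equality $\mu=\frac{\sqrt6}{1+\sqrt2}$ for the regular tetrahedron. That equality is neither proved nor used here; see~\cite{GG} and the account of Hervay's work in~\cite{XY}. A natural next question is whether every convex polyhedron with five vertices is Rupert.

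\end{document}
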